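\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\BB}[2]{\mathbb B(#1;#2)}
\newcommand{\tphi}{\tilde\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The exact Kurdyka-\L ojasiewicz modulus of convex functions built from functions of one variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
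\maketitle

\begin{abstract}
\noindent We prove that every function obtained from arbitrary convex functions of one variable by affine substitutions, sums, maxima and monotone compositions has the concave Kurdyka-\L ojasiewicz (KL) property. Moreover, its exact modulus agrees with its optimal error bound up to a constant factor. Constraints of the same form are allowed, and no definability, growth or qualification condition is assumed. The conclusion can be destroyed by a single Euclidean norm: we give an explicit convex $g$ for which $\sqrt{g(x)^2+w^2}-w$ is not a KL function, and we identify the Beurling-Carleson condition as the threshold for this failure. By contrast, definable convex functions do no harm when they are placed inside one layer of arbitrary univariate ones.
\end{abstract}

\section{Introduction}

The KL property drives the convergence analysis of many first-order methods; see, e.g., \cite{ABRS,BST,BNPS}. It is usually verified in one of two ways. Either the objective is definable in an o-minimal structure \cite{Kur,BDLS}, or it is convex and not too flat near its minimizers \cite[Theorem 30]{BDLM}. Convexity alone is not enough, as Bolte, Daniilidis, Ley and Mazet showed by a construction in the plane \cite[Section 4.3]{BDLM}; see also \cite{BP}.

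The real line is different. Wang and Wang \cite{WW} introduced the exact modulus, which is the smallest concave desingularizing function, and computed it for differentiable convex functions of one variable. It follows that all such functions have the concave KL property, however flat they are. These functions can be far from definable: the same paper exhibits two of them whose graphs cross infinitely often near a point. Many convex models, among them empirical risks of linear predictors, monotropic programs \cite{Rock} and input convex neural networks \cite{AXK}, are assembled from functions of one variable. This suggests the following question:
\begin{equation}\label{question}
\parbox{0.82\textwidth}{\emph{Does a convex function assembled from arbitrary convex functions of one variable have the KL property, and if so, what is its exact modulus?}}
\end{equation}
To our knowledge this question has not been considered before. The answer turns out to depend on which operations are allowed in the assembly.

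We work in $\Rn$ with the Euclidean norm, and $\BB{x}{\varepsilon}$ is an open ball. We write $\overline\R=(-\infty,\infty]$, $\R_+=[0,\infty)$ and $s^+=\max\{s,0\}$. The indicator function of a set $S$ is $\iota_S$, and $[f\le r]$ stands for $\{x:f(x)\le r\}$, with similar notation for other conditions. All objectives are convex, and $\partial f$ is the convex subdifferential. For $\eta\in(0,\infty]$, let $\mathcal K_\eta$ consist of the continuous functions $\varphi:[0,\eta)\to\R_+$ with $\varphi(0)=0$ that have a continuous positive derivative on $(0,\eta)$.

\begin{defn}
A proper, lower semicontinuous (lsc) and convex function $f:\Rn\to\overline\R$ has the KL property at $\bar x\in\dom\partial f$ if, for some neighborhood $U$ of $\bar x$, some $\eta\in(0,\infty]$ and some $\varphi\in\mathcal K_\eta$,
\begin{equation}\label{KL}
\varphi'\big(f(x)-f(\bar x)\big)\dist\big(0,\partial f(x)\big)\ge1,\quad\forall x\in U\cap[0<f-f(\bar x)<\eta].
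\end{equation}
If $\varphi$ can be chosen concave, we speak of the concave KL property. When the latter holds at all points of $\dom\partial f$, we call $f$ a concave KL function.
\end{defn}

\begin{defn}\label{def:network}
The convex networks on $\Rn$ form the smallest class of functions $\Rn\to\R$ that contains the affine functions and is closed under the operations
\[
(N_1,N_2)\mapsto N_1+N_2,\qquad (N_1,N_2)\mapsto\max\{N_1,N_2\},\qquad N\mapsto g\circ N,
\]
where $g:\R\to\R$ is any convex function, required to be nondecreasing unless $N$ is affine.
\end{defn}

Existing results do not answer \eqref{question}. The calculus of Li and Pong \cite{LP} and later developments such as \cite{YLP,JO} concern desingularizing functions of power type. General desingularizing functions are treated in \cite{WW2}, but there the sums must be separable or free of cancellation among subgradients, and inner maps must have surjective Jacobians. For neural networks, the KL property has been derived from tameness of the activations; see, e.g., \cite[Theorem E.3]{SBMS}. Finally, if $\tphi$ is the exact modulus of a convex function and $\omega$ is its optimal error bound (Definition~\ref{def:modulus}), then the arguments of \cite[Theorem 5]{BNPS} and \cite[Theorem 30]{BDLM} give
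\begin{equation}\label{known}
\omega(t)\le\tphi(t)\le\int_0^t\frac{\omega(s)}s\,ds.
\end{equation}
The two ends are comparable under the moderate growth condition $s\omega'(s)\ge c\,\omega(s)$ of \cite{BNPS}, but the integral already diverges for $\omega(s)=1/\ln(1/s)$.

Our main results are the following.
\begin{itemize}
\item Theorem~\ref{thm:main} shows that $N_0+\iota_{[N_1\le0]}$ is a concave KL function for all convex networks $N_0,N_1$ with $[N_1\le0]\ne\emptyset$, and that
\[
\omega\le\tphi\le C\omega
\]
at each minimizer. This answers \eqref{question}. The KL property holds, more generally, for functions that can be lifted to finitely many convex constraints of dimension two.
\item Theorem~\ref{thm:norm} shows that one second-order cone constraint of dimension three is already too much. In particular, the convex function
\begin{equation}\label{explicit}
(x,w)\mapsto\sqrt{g(x)^2+w^2}-w,\qquad g(x)=\sum_{k=1}^\infty e^{-k^2}\Big(|x|-\frac1{\ln(k+1)}\Big)^+,
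\end{equation}
fails the KL property at the origin. Unlike the counterexamples of \cite{BDLM,BP}, it needs no interpolation of a sequence of convex bodies.
\item Theorem~\ref{thm:tame} treats the opposite order of composition. It shows that $F_0+\sum_ig_i\circ F_i$ is a concave KL function when the $F_i$ are definable and convex and the $g_i$ are arbitrary functions as in Definition~\ref{def:network}.
\end{itemize}

Section~\ref{sec:prelim} gathers background material. Planar lifts and the main theorem are the subject of Section~\ref{sec:main}. Section~\ref{sec:beyond} deals with building blocks of several variables, and Section~\ref{sec:concl} lists some remaining problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Concave functions and definable functions}

Let $\mathcal C$ be the set of continuous, concave and strictly increasing functions $b:\R_+\to\R_+$ with $b(0)=0$. For $b\in\mathcal C$, the left derivative $b'_-$ is finite, positive and nonincreasing on $(0,\infty)$, and $b(t)=\int_0^tb'_-(s)\,ds$. If $b,B\in\mathcal C$, then $b\circ B\in\mathcal C$ and $(b\circ B)'_-=(b'_-\circ B)B'_-$. If $\gamma:\R_+\to\R_+$ is convex and vanishes exactly at $0$, then $\gamma^{-1}\in\mathcal C$.

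The word \emph{definable} refers to a fixed o-minimal structure on the real field, for instance the semialgebraic sets. The next fact is used only in Section~\ref{sec:tame}.

\begin{fact}[{\cite[Section 4]{DM}}]\label{fact:omin}
(i) If $E\subseteq\R\times\R^k$ is definable and its fibre $E_s$ is nonempty for all $s\in(0,1)$, then there is a definable map $e$ on $(0,1)$ with $e(s)\in E_s$.

(ii) Every definable function $(0,1)\to\R$ is $C^1$ and monotone on some interval $(0,s_0]$.
\end{fact}

\subsection{The exact modulus of a convex function}

The concave KL property always holds at non-stationary points \cite[Section 3.2]{ABRS}, so only minimizers need attention. In this subsection, $f:\Rn\to\overline\R$ is proper, lsc and convex, $\bar x$ is a minimizer, and $U=\BB{\bar x}{\varepsilon}$ with $0<\varepsilon<\infty$. We subtract a constant so that $f(\bar x)=0$, and we agree that $1/\infty=0$ and $\sup\emptyset=0$.

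\begin{defn}\label{def:modulus}
The exact modulus of $f$ at $\bar x$ with respect to $U$ \cite[Section 3.2]{WW} is
\[
\tphi(t)=\int_0^th(s)\,ds\in[0,\infty],\qquad h(s)=\sup\big\{1/\dist\big(0,\partial f(x)\big):x\in U\cap[s\le f<\infty]\big\}.
\]
The optimal error bound of $f$ on $U$ is
\[
\omega(t)=\sup\big\{\dist(x,\argmin f):x\in U\cap[f\le t]\big\}.
\]
\end{defn}

\begin{fact}[{\cite[Theorem 5(i)]{BNPS}}]\label{fact:eb}
If \eqref{KL} holds on the ball $U$ with a concave $\varphi\in\mathcal K_\eta$, then $\dist(x,\argmin f)\le\varphi(f(x))$ for all $x\in U\cap[0<f<\eta]$.
\end{fact}

The following lemma is a local form of observations in \cite[Theorem 29]{BDLM}. Its first part also explains why the parameter $\eta$ of \cite{WW} can be omitted from Definition~\ref{def:modulus}.

\begin{lemma}\label{lem:basic}
The following statements hold:

(i) The function $h$ is finite and nonincreasing on $(0,\infty)$, and
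\[
h(s)=\sup\big\{1/\dist\big(0,\partial f(x)\big):x\in U\cap[f=s]\big\}.
\]

(ii) If \eqref{KL} holds on $U$ with some $\varphi\in\mathcal K_\eta$, then $\tphi\le\varphi$ on $[0,\eta)$.

(iii) If $\tphi(t)<\infty$ for some $t>0$, then $f$ has the concave KL property at $\bar x$, and $\omega\le\tphi$.
\end{lemma}

\begin{proof}
(i) Monotonicity is clear. Let $x\in U$, $f(x)\ge s$ and $v\in\partial f(x)$. Then $s\le\ip v{x-\bar x}\le\varepsilon\norm v$, so $h(s)\le\varepsilon/s$. Put $x_\lambda=(\mathrm{Id}+\lambda\partial f)^{-1}x$ for $\lambda>0$, and $x_0=x$. By standard properties of resolvents \cite[Chapter 23]{BC}, the curve $\lambda\mapsto x_\lambda$ is continuous, $\norm{x_\lambda-\bar x}\le\norm{x-\bar x}$, and $(x-x_\lambda)/\lambda\in\partial f(x_\lambda)$ has norm at most $\norm v$. Hence $f$ is $\norm v$-Lipschitz on this curve. Since $f(x_\lambda)\le\varepsilon^2/(2\lambda)$, there is $\lambda\ge0$ with $f(x_\lambda)=s$. This point lies in $U$ and satisfies $\dist(0,\partial f(x_\lambda))\le\norm v$.

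(ii) By (i), we have $h\le\varphi'$ on $(0,\eta)$.

(iii) By (i), $\tphi$ is finite everywhere. For $\alpha\in(0,1)$ set
\[
h_\alpha(s)=\alpha+\frac1\alpha\int_{1-\alpha}^1h(us)\,du=\alpha+\frac{\tphi(s)-\tphi((1-\alpha)s)}{\alpha s}.
\]
This is a positive, continuous and nonincreasing majorant of $h$. Its primitive $\varphi_\alpha(t)=\int_0^th_\alpha$ is at most $\alpha t+\tphi(t)/(1-\alpha)$. Thus $\varphi_\alpha\in\mathcal K_\infty$ is concave and satisfies \eqref{KL}. Apply Fact~\ref{fact:eb} and let $\alpha\to0$.
\end{proof}

\section{Planar lifts and their exact modulus}\label{sec:main}

In this section we answer question \eqref{question}. We first replace the nested expression for $f$ by a linear objective and a list of two-dimensional constraints. We then construct descent directions for such problems.

\subsection{Planar lifts}

The next definition is modelled on cone lifts \cite{GPT} and on the graph implementations of disciplined convex programming \cite{GB}.

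\begin{defn}\label{def:lift}
(i) A planar system is a set $Q=\bigcap_{i=1}^kA_i^{-1}(K_i)\subseteq\R^\nu$, where each $A_i:\R^\nu\to\R^2$ is affine and each $K_i\subseteq\R^2$ is closed and convex.

(ii) A planar lift of a proper, lsc and convex $f:\Rn\to\overline\R$ consists of a planar system $Q\subseteq\R^\nu$, a linear map $\pi:\R^\nu\to\Rn$, an affine function $c:\R^\nu\to\R$ and a map $\zeta:\dom f\to Q$ such that
\[
f(x)=\inf\{c(z):z\in Q,\ \pi z=x\},\quad\forall x\in\Rn,
\]
the infimum is attained at $\zeta(x)$ for $x\in\dom f$, and $\zeta$ is bounded on bounded subsets of each sublevel set of $f$. The lift is called Lipschitz if $\zeta$ is Lipschitz on bounded subsets of $\dom f$.
\end{defn}

Note that polyhedra are planar systems, and that finite intersections of planar systems are planar systems.

\begin{proposition}\label{prop:network}
If $N_0,N_1$ are convex networks and $[N_1\le0]\neq\emptyset$, then $N_0+\iota_{[N_1\le0]}$ has a Lipschitz planar lift.
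\end{proposition}

\begin{proof}
List the functions $\phi_1,\dots,\phi_l$ that occur in the constructions of $N_0$ and $N_1$, so that each is affine or arises from earlier ones by one operation. Attach a variable $u_k$ to $\phi_k$. If $\phi_k$ is affine, impose $u_k=\phi_k(x)$. Otherwise impose
\[
u_k\ge u_i+u_j,\qquad u_k\ge\max\{u_i,u_j\},\qquad\text{or}\qquad u_k\ge g(u_i),
\]
according to the operation that defines $\phi_k$. Require also that the variable of $N_1$ be nonpositive. These conditions define a planar system $Q$ in the variables $(x,u)$. By induction, $u_k\ge\phi_k(x)$ on $Q$. It remains to let $\pi(x,u)=x$, to let $c$ be the variable of $N_0$, and to set $\zeta(x)=(x,\phi_1(x),\dots,\phi_l(x))$. Finite convex functions are Lipschitz on bounded sets, and hence so is $\zeta$.
\end{proof}

\begin{remark}
Several network constraints, including affine equations, can be merged into $N_1$ by taking a maximum. Planar lifts also cover extended-valued building blocks. For example, let $f(x)=\sum_ig_i(\ip{a_i}x)$ be proper, with $g_i:\R\to\overline\R$ proper, lsc and convex. Then the constraints $u_i\ge g_i(\ip{a_i}x)$ give a planar lift, because each $g_i$ is bounded below on bounded sets. This includes all feasible monotropic programs.
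\end{remark}

\subsection{A descent estimate for planar systems}

Two lemmas are needed. The first is the only place where the dimension of the sets $K_i$ matters.

\begin{lemma}\label{lem:local}
Let $K\subseteq\R^2$ be closed and convex with $0\in K$. Near $0$, the relation $u\in K$ is equivalent to finitely many conditions of the two types
\[
\ell(u)\ge0;\qquad\qquad q(u)\ge0\ \text{ and }\ p(u)\le b(q(u)),
\]
where $\ell,p,q$ are linear forms, $b\in\mathcal C$, and $b(s)/s\to\infty$ as $s\to0^+$.
\end{lemma}

\begin{proof}
If $0$ is an interior point or $K$ has empty interior, then $K$ agrees near $0$ with a polyhedral cone. Otherwise, choose linear coordinates in which $(0,1)$ is an interior point. Near $0$, the set $K$ is then the epigraph of a convex function $g$ that is finite near $0$ and has $g(0)=0$. Changing $g$ outside a small interval, we may assume that it is finite on $\R$. Let $s_\pm=g'_\pm(0)$. Define $\gamma_\pm(\xi)=g(\pm\xi)\mp s_\pm\xi$ for $\xi\ge0$ and $\gamma_\pm(\xi)=0$ for $\xi\le0$. These functions are convex, nonnegative and $o(\xi)$ at $0$, and
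\[
g(\xi)=\max\{s_+\xi+\gamma_+(\xi),\ s_-\xi+\gamma_-(-\xi)\}.
\]
Thus the epigraph is given by two conditions of the form $q(u)\ge\gamma(p(u))$. If $\gamma$ vanishes near $0$, the condition reads $q(u)\ge0$ locally. If not, $\gamma$ is positive on $(0,\infty)$, and the condition is of the second type with $b=(\gamma|_{\R_+})^{-1}$.
\end{proof}

The second lemma is a variant of Rockafellar's conformal decomposition into elementary vectors \cite[Chapter 10]{Rock}. It says that one linear form can be decreased without changing those that are much smaller.

\begin{lemma}\label{lem:conformal}
Let $\mathcal L$ be a finite set of linear forms on $\R^\nu$. There is $\kappa\in(0,1]$ with the following property. For all $z\in\R^\nu$ and $p\in\mathcal L$ with $p(z)>0$, there is $e\in\R^\nu$ such that $p(e)=1$, $\norm e\le1/\kappa$, and every $\ell\in\mathcal L$ with $\ell(e)\ne0$ satisfies
\begin{equation}\label{conformal}
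\ell(e)\ell(z)>0,\qquad|\ell(e)|\le1/\kappa,\qquad|\ell(z)|\ge\kappa\,p(z).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma_z$ be the set of vectors $u$ such that, for each $\ell\in\mathcal L$, either $\ell(u)=0$ or $\ell(u)\ell(z)>0$. This is a polyhedral cone containing $z$, and only finitely many such cones occur. Fix a finite set of generators for each, and let $M$ bound the sizes of these sets. Write $z=\sum_kt_ku_k$ with $t_k\ge0$ and generators $u_k$ of $\Gamma_z$. Choose $k$ with $t_kp(u_k)\ge p(z)/M$, and put $e=u_k/p(u_k)$. The sum defining $\ell(z)$ has no terms of opposite signs, so
\[
|\ell(z)|\ge t_k|\ell(u_k)|\ge p(z)|\ell(e)|/M,\quad\forall\ell\in\mathcal L.
\]
Since $e\in\Gamma_z$, and $e$ belongs to a finite set independent of $z$, a sufficiently small $\kappa$ works.
\end{proof}

Here is the idea of the key estimate. Decreasing the objective may violate some nonlinear constraints, and repairing one of them may violate others. However, each repair affects only constraints that are active at a strictly larger scale. The process therefore terminates, and the chain rule bounds its cost by the derivative of a composition of concave functions.

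\begin{proposition}\label{prop:descent}
Let $Q$ be a planar system, let $c$ be affine with $\min_Qc=0$, and put $Q_0=Q\cap[c=0]$. Let $Z\subseteq Q$ be bounded. Then there are $C>0$ and a finite set $\mathcal B\subseteq\mathcal C$ with the following property. For every $z\in Z$ with $r=c(z)>0$, there are $B\in\mathcal B$ and $z'\in Q$ such that $c(z')<c(z)$ and
\begin{equation}\label{descent}
\norm{z-z'}\le C\,B'_-(r)\big(c(z)-c(z')\big),\qquad B(r)\le C\dist(z,Q_0).
\end{equation}
\end{proposition}

\begin{proof}
By compactness of the closure of $Z$, it suffices to treat the points $z\in Q$ in some neighborhood of a given $\bar z\in Q$. If $c(\bar z)>0$, take $B(s)=s$ and a fixed $z'\in Q_0$. We may therefore assume that $\bar z=0\in Q_0$, so that $c$ is linear.

\textbf{Step 1: The local model.} By Lemma~\ref{lem:local}, there is an open ball $V$ centered at $0$ in which $Q$ is described by finitely many homogeneous linear inequalities $\ell_k(z)\ge0$, together with
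\begin{equation}\label{constraints}
q_i(z)\ge0,\quad p_i(z)\le b_i(q_i(z)),\qquad i=1,\dots,m.
\end{equation}
Set $p_0=c$. Let $\mathcal L$ consist of $p_0$ and all the forms $\ell_k,p_i,q_i$, and take $\kappa$ from Lemma~\ref{lem:conformal}. As $b_i(s)/s\to\infty$, we may shrink $V$ so that
\begin{equation}\label{gap}
b_i(q_i(z))\ge2q_i(z)/\kappa,\quad\forall z\in Q\cap V,\ i=1,\dots,m.
\end{equation}
Let $J$ be the set of $i\in\{1,\dots,m\}$ such that $p_i\le0$ on $Q_0$, and let $I$ be its complement. Let $Q'$ be the set defined by the inequalities $\ell_k\ge0$ and by \eqref{constraints} for $i\in J$. Let $D$ be the set defined by \eqref{constraints} for $i\in I$. Both sets are convex, and $Q\cap V=Q'\cap D\cap V$.

We claim that $D$ contains a closed ball of radius $\rho>0$ centered at a point $z^*\in Q_0\cap V$. This is trivial if $I=\emptyset$. Otherwise, for each $i\in I$ pick $z^i\in Q_0$ with $p_i(z^i)>0$. After scaling we have $z^i\in V$, and then \eqref{constraints} forces $q_i(z^i)>0$. The average $\hat z\in Q_0\cap V$ of these points has $q_i(\hat z)>0$ for all $i\in I$. For small $s>0$ and all $i\in I$, we get $p_i(s\hat z)<b_i(q_i(s\hat z))$. Hence $z^*=s\hat z$ is an interior point of $D$.

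\textbf{Step 2: A feasible direction for $Q'$.} Fix $z\in Q\cap V$ with $r=c(z)>0$. Put
\[
A=\{j\in J:p_j(z)=b_j(q_j(z))>0\},\qquad\beta_j=(b_j)'_-(q_j(z))\quad(j\in A).
\]
For $i\in A\cup\{0\}$, let $e_i$ be the vector given by Lemma~\ref{lem:conformal} for $z$ and $p_i$. For $i\in A\cup\{0\}$ and $j\in A$, draw an arc $i\to j$ if $q_j(e_i)\ne0$. By \eqref{conformal} and \eqref{gap},
\begin{equation}\label{arc}
i\to j\quad\Longrightarrow\quad q_j(z)\ge\kappa p_i(z)\quad\Longrightarrow\quad p_j(z)\ge2p_i(z).
\end{equation}
Hence the graph has no loops and no directed cycles, and we may define recursively
\[
a_0=1,\qquad a_j=\frac{2\beta_j}\kappa\sum_{i:\,i\to j}a_i\quad(j\in A),\qquad d=\sum_{i\in A\cup\{0\}}a_ie_i.
\]
By \eqref{conformal}, every form in $\mathcal L$ that vanishes at $z$ also vanishes at $d$, and
\begin{equation}\label{signs}
c(d)\ge1,\qquad p_j(d)\ge a_j,\qquad0\le\beta_jq_j(d)\le a_j/2\quad(j\in A).
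\end{equation}

We check that $z-td\in Q'$ for all small $t>0$. The linear inequalities $\ell_k\ge0$ and $q_j\ge0$ persist, since the active ones vanish at $d$. For $j\in J\setminus A$, either $p_j(z)<b_j(q_j(z))$, which persists by continuity, or $p_j(z)=q_j(z)=0$, in which case $p_j(d)=q_j(d)=0$. For $j\in A$ with $a_j=0$, we have $q_j(d)=0\le p_j(d)$, so the constraint persists. For $j\in A$ with $a_j>0$, \eqref{signs} gives
\[
b_j(q_j(z-td))-p_j(z-td)=t\big(p_j(d)-\beta_jq_j(d)\big)+o(t)\ge ta_j/2+o(t),
\]
which is positive for small $t>0$.

\textbf{Step 3: The length of $d$.} For a word $w=(j_1,\dots,j_k)$ of distinct indices from $\{1,\dots,m\}$, define $B_w\in\mathcal C$ by
\begin{equation}\label{words}
B_\emptyset(s)=s,\qquad B_{(j_1,\dots,j_k)}(s)=b_{j_k}\big(\kappa B_{(j_1,\dots,j_{k-1})}(s)\big).
\end{equation}
These finitely many functions do not depend on $z$, and they form the set $\mathcal B$. If $0=j_0\to j_1\to\dots\to j_k$ is a path and $w=(j_1,\dots,j_k)$, then
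\begin{equation}\label{path}
B_w(r)\le p_{j_k}(z),\qquad(B_w)'_-(r)\ge\kappa^k\beta_{j_1}\cdots\beta_{j_k}.
\end{equation}
Indeed, both are equalities for $k=0$. Suppose that they hold for $w$ and that $j_k\to j$. Then $\kappa B_w(r)\le q_j(z)$ by \eqref{arc}. Consequently $b_j(\kappa B_w(r))\le p_j(z)$ and $(b_j)'_-(\kappa B_w(r))\ge\beta_j$, which gives \eqref{path} for the extended path.

Unfolding the recursion for the $a_j$, and summing over all paths that start at $0$, including the trivial one, we obtain
\[
\norm d\le\frac1\kappa\sum_ia_i=\frac1\kappa\sum_{\text{paths}}\Big(\frac2\kappa\Big)^k\beta_{j_1}\cdots\beta_{j_k}\le\frac1\kappa\Big(\frac2{\kappa^2}\Big)^m\sum_{\text{paths}}(B_w)'_-(r).
\]
Choose a path that maximizes $(B_w)'_-(r)$, and put $B=B_w$. Then $\norm d\le C_1B'_-(r)$, where $C_1$ depends only on $\kappa$ and $m$. The last vertex $j_k$ belongs to $J\cup\{0\}$, so $p_{j_k}\le0$ on $Q_0$. Therefore
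\[
B(r)\le p_{j_k}(z)\le\norm{p_{j_k}}\dist(z,Q_0).
\]

\textbf{Step 4: Restoring the constraints in $I$.} As in Robinson's error bound \cite{Rob}, we move toward the interior point $z^*$. Put $\tau=t\norm d/\rho$ and
\[
z'=\frac{(z-td)+\tau z^*}{1+\tau}=\frac{z+\tau\big(z^*-\rho d/\norm d\big)}{1+\tau}.
\]
For small $t>0$, the first expression shows that $z'\in Q'\cap V$, and the second that $z'\in D$. Thus $z'\in Q$. Moreover,
\[
c(z)-c(z')=\frac{tc(d)+\tau r}{1+\tau}\ge\frac t{1+\tau},\qquad
\norm{z-z'}\le\frac t{1+\tau}\Big(1+\frac{\operatorname{diam}V}\rho\Big)\norm d.
\]
Together with Step 3, this proves \eqref{descent}.
\end{proof}

\subsection{The exact modulus and the optimal error bound}

\begin{theorem}\label{thm:main}
Let $f:\Rn\to\overline\R$ be proper, lsc and convex, and suppose that $f$ has a planar lift. Then the following statements hold:

(i) $f$ is a concave KL function.

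(ii) Suppose that the lift is Lipschitz. Then for every $\bar x\in\argmin f$ and every ball $U=\BB{\bar x}\varepsilon$, there is $C>0$ such that
\[
\omega(t)\le\tphi(t)\le C\omega(t),\quad\forall t\ge0.
\]
In particular, (i) and (ii) hold for $f=N_0+\iota_{[N_1\le0]}$ whenever $N_0,N_1$ are convex networks and $[N_1\le0]\ne\emptyset$.
\end{theorem}

\begin{proof}
Let $\bar x$ be a minimizer and $U=\BB{\bar x}\varepsilon$. We may assume that $f(\bar x)=0$, so that $\min_Qc=0$.

(i) Apply Proposition~\ref{prop:descent} to $Z=\zeta(U\cap[f\le1])$, and denote its constant by $C_0$. Let $x\in U$, $f(x)=s\in(0,1]$ and $v\in\partial f(x)$. Take $B$ and $z'$ as in \eqref{descent} for $z=\zeta(x)$. Since $f(\pi z')\le c(z')$, we have
\[
0<c(z)-c(z')\le f(x)-f(\pi z')\le\norm v\,\norm\pi\,\norm{z-z'},
\]
and hence
\begin{equation}\label{slope}
1/\norm v\le C_0\norm\pi\,B'_-(s).
\end{equation}
By Lemma~\ref{lem:basic}(i), it follows that $\tphi\le C_0\norm\pi\sum_{B\in\mathcal B}B$ on $[0,1]$. Now invoke Lemma~\ref{lem:basic}(iii).

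(ii) The lower bound follows from Lemma~\ref{lem:basic}(iii). Let $L$ be a Lipschitz constant of $\zeta$ on $U\cap\dom f$. This time we may take $Z=\zeta(U\cap\dom f)$, so that \eqref{slope} is available for all $s>0$. The projection $x^*$ of $x$ onto $\argmin f$ lies in $U$, and $\zeta(x^*)\in Q_0$. Thus the function $B$ in \eqref{slope} also satisfies
\[
B(s)\le C_0\dist(\zeta(x),Q_0)\le C_0L\norm{x-x^*}\le C_0L\,\omega(s).
\]
Fix $t>0$. For $B\in\mathcal B$, let $t_B$ be the largest $s\in[0,t]$ with $B(s)\le C_0L\,\omega(t)$. Since $\omega$ is nondecreasing, we have shown that
\[
h(s)\le C_0\norm\pi\sum_{B\in\mathcal B:\ s\le t_B}B'_-(s),\quad\forall s\in(0,t].
\]
Integration yields
\[
\tphi(t)\le C_0\norm\pi\sum_{B\in\mathcal B}B(t_B)\le C_0^2L\norm\pi\,|\mathcal B|\,\omega(t).
\]
The last assertion of the theorem follows from Proposition~\ref{prop:network}.
\end{proof}

Thus, for a convex network, the order of the exact modulus can be read off from function values alone. The next example does this in a case where neither definability nor the upper bound in \eqref{known} applies. It also shows that the compositions in \eqref{words} can be needed to any length.

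\begin{example}
Let $g_1,\dots,g_n:\R\to\R_+$ be even convex functions that vanish only at $0$ and satisfy $g_i'(0)=0$. Put $b_i=(g_i|_{\R_+})^{-1}$ and $B_i=b_i\circ\dots\circ b_1$. Consider the convex network
\[
f(x)=g_1(x_1)+\sum_{i=2}^n\big(g_i(x_i)-x_{i-1}\big)^+.
\]
Then its exact modulus at $0$ satisfies $B_n(t)\le\tphi(t)\le CB_n(t)$ for all small $t$. If $g_1$ is the function $g$ in \eqref{explicit}, then $f$ is not definable in any o-minimal structure, and the integral in \eqref{known} is infinite.
\end{example}

\begin{proof}
For small $t$ we have $t\le B_1(t)\le\dots\le B_n(t)$. If $f(x)\le t$, then $|x_1|\le B_1(t)$, and by induction $|x_i|\le b_i(|x_{i-1}|+t)\le iB_i(t)$. In particular, $0$ is the only minimizer. On the other hand, $f(B_1(t),\dots,B_n(t))=t$. Hence $B_n(t)\le\omega(t)\le n^{3/2}B_n(t)$, and Theorem~\ref{thm:main}(ii) applies. The function $g$ in \eqref{explicit} has infinitely many kinks, and $g(s)\le e^{-1/s}$ for small $s>0$. If $g_1=g$, then $s\mapsto f(s,0,\dots,0)$ is therefore not definable, and $\omega(t)\ge B_1(t)\ge1/\ln(1/t)$ for small $t$.
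\end{proof}

\begin{remark}
(i) Compositions like \eqref{words} occur in the error bounds that Lindstrom, Louren\c co and Pong obtain by facial reduction \cite[Theorem 3.8]{LLP}. Those bounds hold for all closed convex cones and control the distance to the solution set. The KL property requires the estimate of the derivative in \eqref{path}, and we shall see that the conclusion fails beyond dimension two.

(ii) In \cite[Section 4.2]{WW}, the remaining length of a bounded sequence $(z_k)$ generated by PALM \cite{BST} for an objective $\Psi$ is bounded, for large $p$, by $C\tphi(\Psi(z_p)-\Psi(z^*))+\norm{z_p-z_{p-1}}$, where $z^*$ is the limit. If $\Psi$ has a Lipschitz planar lift, the KL hypothesis of that result is automatic, and $\tphi$ can be replaced by $\omega$ after enlarging $C$.
\end{remark}

\section{Building blocks of several variables}\label{sec:beyond}

Both convex networks and definable convex functions are concave KL functions, so one might expect that the two kinds of building blocks can be mixed freely. We show that this depends on the order of composition.

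\subsection{A Euclidean norm on the outside}

For an even convex function $g:\R\to\R_+$ that vanishes only at $0$, define
\[
f_g(x,w)=\sqrt{g(x)^2+w^2}-w,\qquad(x,w)\in\R^2.
\]
This function is nonnegative and vanishes at the origin. It is convex, because the Euclidean norm of $(y,w)$ is nondecreasing in $y\ge0$.

\begin{theorem}\label{thm:norm}
Let $(x_k)_{k\ge1}$ decrease strictly to $0$, and put $\delta_k=x_k-x_{k+1}$. Let $\mathcal G$ be the set of functions $g$ as above that are affine on each interval $[x_{k+1},x_k]$. Then the following statements are equivalent:

(i) For every $g\in\mathcal G$, the function $f_g$ has the KL property at the origin.

(ii) $\sum_k\delta_k\ln(1/\delta_k)<\infty$.

\noindent More precisely, if (ii) fails, then the KL property fails for each $g\in\mathcal G$ whose slopes $s_k$ on $[x_{k+1},x_k]$ satisfy
\begin{equation}\label{lacunary}
s_{k+1}\le s_k\delta_k\delta_{k+1}/2\quad\text{for all large }k.
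\end{equation}
\end{theorem}

\begin{proof}
By symmetry, it suffices to consider points with $x\ge0$. At a point where $r=f_g(x,w)>0$, write $y=g(x)$ and $\rho=\sqrt{y^2+w^2}>0$. Then
\begin{equation}\label{grad}
y^2=r(\rho+w)=2r\rho-r^2,\qquad\partial f_g(x,w)=\Big\{\Big(\frac{y\gamma}\rho,-\frac r\rho\Big):\gamma\in\partial g(x)\Big\}.
\end{equation}

\textbf{Suppose that (ii) fails.} Every positive decreasing sequence of slopes is realized by a member of $\mathcal G$, so there is $g\in\mathcal G$ satisfying \eqref{lacunary}. Take any such $g$. Let $m_k$ be the midpoint of $[x_{k+1},x_k]$, and put $y_k=g(m_k)$. For large $k$ we have $s_k\delta_k/2\le y_k\le s_k$. Hence, for large $k$,
\begin{equation}\label{yk}
y_{k+1}\le\delta_{k+1}y_k\le\delta_{k+1}.
\end{equation}
Consider the points $(m_k,w)$ with $\delta_k\le w\le\sqrt{\delta_k}$. They tend to the origin as $k\to\infty$, and \eqref{grad} gives
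\[
\norm{\nabla f_g(m_k,w)}\le\frac{y_ks_k}\rho+\frac r\rho\le\frac{2y_k^2}{\delta_k\rho}+\frac r{\delta_k}\le\frac{5r}{\delta_k}.
\]
For large $k$ we have $y_k\le\delta_k\le w$, and so $y_k^2/(3w)\le r\le y_k^2/(2w)$. As $w$ varies, $r$ therefore takes every value in
\[
I_k=\Big[\frac{y_k^2}{2\sqrt{\delta_k}},\ \frac{y_k^2}{3\delta_k}\Big].
\]
By \eqref{yk}, these intervals tend to $0$, and $I_{k+1}$ lies strictly to the left of $I_k$ for large $k$. Consequently, for every ball centered at the origin and every $t>0$, there is $k_0$ such that
\[
\tphi(t)\ge\sum_{k\ge k_0}\int_{I_k}\frac{\delta_k}{5r}\,dr=\frac15\sum_{k\ge k_0}\delta_k\ln\frac2{3\sqrt{\delta_k}}=\infty.
\]
By Lemma~\ref{lem:basic}(ii), the KL property fails.

\textbf{Suppose that (ii) holds.} Let $g\in\mathcal G$, $b=(g|_{\R_+})^{-1}$ and $\Delta(y)=yb'_-(y)$. Choose $0<\varepsilon\le\min\{1,x_1\}$ so small that $\rho\le1/2$ on $U=\BB0\varepsilon$, and consider a point of $U$ with $r>0$. If $y\le r$, then \eqref{grad} gives $\rho\le r$ and $\dist(0,\partial f_g(x,w))\ge1$. If $y>r$, then it gives $\rho\le y^2/r\le1$. Since $\min\partial g(x)=1/b'_-(y)$, in this case
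\[
\frac r{\dist(0,\partial f_g(x,w))}\le\min\Big\{\frac{y^2}r,\Delta(y)\Big\}\le6\int_{y/2}^y\min\Big\{\frac{v^2}r,\Delta(v)\Big\}\frac{dv}v.
\]
Here we used that $v^2\ge y^2/4$ and $\Delta(v)\ge\Delta(y)/2$ on $[y/2,y]$, and that $4/\ln2<6$. Lemma~\ref{lem:basic}(i) now yields
\[
h(r)\le1+\frac6r\int_0^{\min\{g(\varepsilon),\sqrt r\}}\min\Big\{\frac{v^2}r,\Delta(v)\Big\}\frac{dv}v.
\]
For $0<v\le g(\varepsilon)$ we have $\Delta(v)\le b(v)\le1$, so
\[
\int_{v^2}^\infty\min\Big\{\frac{v^2}r,\Delta(v)\Big\}\frac{dr}r=\Delta(v)\ln\frac e{\Delta(v)}.
\]
Tonelli's theorem and the substitution $v=g(x)$ give
\begin{equation}\label{entropy}
\tphi(t)\le t+6\int_0^\varepsilon\ln\frac{e\,g'(x)}{g(x)}\,dx.
\end{equation}
On $(x_{k+1},x_k)$ we have $g(x)\ge g'(x)(x-x_{k+1})$. The integral of $\ln(eg'/g)$ over this interval is thus at most $\delta_k(2+\ln(1/\delta_k))$. Hence $\tphi$ is finite, and Lemma~\ref{lem:basic}(iii) gives (i).
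\end{proof}

\begin{example}
The function in \eqref{explicit} fails the KL property at the origin. Indeed, here $x_k=1/\ln(k+1)$, so that $\delta_k\sim1/(k\ln^2k)$ and $\delta_k\ln(1/\delta_k)\sim1/(k\ln k)$. The slopes $s_k=\sum_{j>k}e^{-j^2}$ satisfy $s_{k+1}\le e^{-2k}s_k$, which implies \eqref{lacunary}.
\end{example}

\begin{remark}
(i) We have
\[
f_g(x,w)=\min\big\{r:\ y\ge g(x),\ \sqrt{y^2+w^2}\le r+w\ \text{ for some }y\in\R\big\}.
\]
Thus Theorem~\ref{thm:main} becomes false if just one of the sets $K_i$ is allowed to be the second-order cone in $\R^3$, even when the lift is Lipschitz.

(ii) Condition (ii) of Theorem~\ref{thm:norm} says that $\{0,x_1,x_2,\dots\}$ is a Beurling-Carleson set \cite{Car}. The proof of \eqref{entropy} does not use that $g$ is piecewise affine. Hence $f_g$ has the concave KL property at the origin whenever $\ln(g'/g)$ is integrable on some interval $(0,\varepsilon)$.
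\end{remark}

\subsection{Definable functions on the inside}\label{sec:tame}

We first show that the joint sublevel sets of several definable convex functions can be desingularized one parameter at a time. The proof adapts Kurdyka's argument along a definable curve \cite{Kur}. For definable families of sets with a single parameter, see \cite{DD}.

\begin{lemma}\label{lem:separate}
Let $X\subseteq\Rn$ be the closed ball of radius $R$ centered at $0$. Let $G_0,\dots,G_p:\Rn\to\overline\R$ be lsc, convex and definable, with $G_j(0)=0$. Put
\[
S(t)=\{x\in X:G_j(x)\le t_j,\ j=0,\dots,p\}.
\]
Then there is $\psi\in\mathcal C$ such that, whenever $0<t_j'\le t_j<1$ for all $j$,
\[
\dist(x,S(t'))\le\sum_{j=0}^p\big(\psi(t_j)-\psi(t_j')\big),\quad\forall x\in S(t).
\]
\end{lemma}

\begin{proof}
For $\norm\theta\le1$ and $t\in T=(0,1)^{p+1}$, let $\sigma(\theta,t)=\max_{x\in S(t)}\ip\theta x$. This function is definable, takes values in $[0,R]$, is $R$-Lipschitz in $\theta$, and is concave and coordinatewise nondecreasing in $t$. Thus $\sigma(\theta,\cdot)$ has supergradients at every $t\in T$, and each supergradient $\lambda$ satisfies $0\le\lambda_k\le R/t_k$. For $s\in(0,1)$, let $\Lambda_j(s)$ be the supremum of $\lambda_j$ over all such triples $(\theta,t,\lambda)$ with $t_j=s$. The function $\Lambda_j$ is finite and definable. It is nonincreasing, because $\sigma$ is concave in $t_j$.

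We claim that $\Lambda_j$ is integrable near $0$. By Fact~\ref{fact:omin}(i), there is a definable curve of triples $(\theta(s),t(s),\lambda(s))$ with $t_j(s)=s$ and $\lambda_j(s)\ge\Lambda_j(s)-1$. Put $\chi(s)=\sigma(\theta(s),t(s))$. By Fact~\ref{fact:omin}(ii), the function $\chi$ and all coordinates of $\theta$ and $t$ are $C^1$ and monotone on some $(0,s_0]$. They are bounded, so their derivatives are integrable there. For $s'<s$,
\[
\ip{\lambda(s)}{t(s)-t(s')}\le\chi(s)-\sigma(\theta(s),t(s'))\le\chi(s)-\chi(s')+R\norm{\theta(s)-\theta(s')}.
\]
Dividing by $s-s'$ and letting $s'\to s$, we get
\[
\lambda_j(s)\le\dot\chi(s)+R\norm{\dot\theta(s)}-\sum_{k\ne j}\lambda_k(s)\dot t_k(s).
\]
If $t_k(s)\to0$ as $s\to0^+$, then $t_k$ is nondecreasing, so $\lambda_k\dot t_k\ge0$ and this term can be dropped. Otherwise $\lambda_k\le R/t_k$ is bounded on $(0,s_0]$, and $\lambda_k\dot t_k$ is integrable. The claim follows.

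Let $\Lambda=1+\max_j\Lambda_j$ on $(0,1)$ and $\Lambda=1$ on $[1,\infty)$. Then $\psi(s)=\int_0^s\Lambda$ defines a member of $\mathcal C$. Changing one coordinate at a time gives $\sigma(\theta,t)-\sigma(\theta,t')\le\sum_j(\psi(t_j)-\psi(t'_j))$. To conclude, note that $\dist(x,S(t'))=\max_{\norm\theta\le1}\big(\ip\theta x-\sigma(\theta,t')\big)$.
\end{proof}

\begin{theorem}\label{thm:tame}
Let $F_0:\Rn\to\overline\R$ be proper, lsc, convex and definable, and let $F_1,\dots,F_m:\Rn\to\R$ be convex and definable. For $i=1,\dots,m$, let $g_i:\R\to\R$ be an arbitrary convex function, nondecreasing unless $F_i$ is affine. Then
\[
f=F_0+\sum_{i=1}^mg_i\circ F_i
\]
is a concave KL function.
\end{theorem}

\begin{proof}
Consider a minimizer of $f$. After translations, we may assume that it is $0$, and that all $F_i(0)$ and $g_i(0)$ are zero. The convex sum and chain rules \cite[Chapter 16]{BC} provide numbers $\mu_i\in\partial g_i(0)$ and linear forms $\ell_i\le F_i$ such that $\ell_0+\sum_{i\ge1}\mu_i\ell_i=0$. Set
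\[
G_0=F_0+\sum_{i\ge1}\mu_iF_i=(F_0-\ell_0)+\sum_{i\ge1}\mu_i(F_i-\ell_i),\qquad\hat g_i(s)=g_i(s)-\mu_is\ge0.
\]
For each $i\ge1$, either $\mu_i\ge0$ or $F_i=\ell_i$. Hence every term in the second expression for $G_0$ is convex and nonnegative. Moreover, $f=G_0+\sum_i\hat g_i\circ F_i$.

Let $I$ be the set of $i\ge1$ such that $F_i$ is affine or $\mu_i>0$, and let $X$ be a closed ball centered at $0$. For $i\in I$, the difference $F_i-\ell_i$ lies between $0$ and a multiple of $G_0$. Since the $\hat g_i$ are locally Lipschitz, the function
\[
\hat f=G_0+\sum_{i\in I}\hat g_i\circ\ell_i+\sum_{i\notin I}\hat g_i\circ F_i
\]
satisfies $|f-\hat f|\le CG_0\le C\min\{f,\hat f\}$ on $X\cap\dom F_0$ for some $C>0$.

For $i\notin I$, the function $\hat g_i=g_i$ is nonnegative and nondecreasing, so it vanishes on $(-\infty,0]$. For $i\in I$, we split $\hat g_i(s)=\hat g_i(s^+)+\hat g_i(-(-s)^+)$. In this way we obtain
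\[
\hat f=\sum_{j=0}^p\gamma_j\circ G_j\quad\text{on }\dom F_0,
\]
where $\gamma_0(s)=s^+$, each $\gamma_j:\R\to\R_+$ is convex and vanishes on $(-\infty,0]$, and $G_1,\dots,G_p$ are finite, convex and definable with $G_j(0)=0$. After shrinking $X$, we may delete the terms for which $\gamma_j$ vanishes near $0$. For the others, $b_j=(\gamma_j|_{\R_+})^{-1}\in\mathcal C$. The functions $f$ and $\max_j\gamma_j\circ G_j$ are within a factor $M\ge1$ of each other on $X\cap\dom F_0$. With $\mathbf b=(b_j)_j$ and the notation of Lemma~\ref{lem:separate}, this gives
\[
S(\mathbf b(r/M))\subseteq X\cap[f\le r]\subseteq S(\mathbf b(Mr)),\quad\forall r>0.
\]

Put $B_j=\psi\circ b_j\in\mathcal C$. Let $r>0$ be so small that $b_j(Mr)<1$ for all $j$, and let $x\in X\cap[f=r]$. By Lemma~\ref{lem:separate}, there is $x'$ with $f(x')\le r/2$ and
\[
\norm{x-x'}\le\sum_j\Big(B_j(Mr)-B_j\Big(\frac r{2M}\Big)\Big)\le Mr\sum_j(B_j)'_-\Big(\frac r{2M}\Big).
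\]
Every $v\in\partial f(x)$ satisfies $r/2\le\norm v\norm{x-x'}$. Take for $U$ the interior of $X$. Then Lemma~\ref{lem:basic}(i) gives $h(r)\le2M\sum_j(B_j)'_-(r/(2M))$, and so
\[
\tphi(t)\le4M^2\sum_j\psi(b_j(t))<\infty
\]
for small $t>0$. Lemma~\ref{lem:basic}(iii) completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:tame} applies, for example, to $\sum_ig_i(\ip{a_i}x)$ with arbitrary finite convex losses $g_i$, plus a nuclear norm, a semidefinite constraint, or group penalties $\gamma_j(\norm{A_jx})$ with arbitrary finite, convex and nondecreasing $\gamma_j$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The KL property of convex functions on the line passes to convex networks of any depth, and the exact modulus of such a network is its optimal error bound up to a constant. Definable convex functions may be placed inside one layer of arbitrary univariate functions, whereas one Euclidean norm on the outside can destroy the property. Two problems remain open.
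\begin{itemize}
\item The constant in Theorem~\ref{thm:main}(ii) comes from a count of paths and a compactness argument. It would be useful to bound it effectively in terms of the depth and the weights of the network.
\item Determine the convex functions of one variable that can be combined with semialgebraic convex functions in any order without losing the KL property. Theorem~\ref{thm:norm} gives an obstruction, and \eqref{entropy} gives a sufficient condition for one such combination.
\end{itemize}

\end{document}
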